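# Nearly independent groups of inputs: an impossibility theorem for variance decompositions and sharp stability of the Shapley effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian linear model with $p$ inputs, the Shapley effects give each independent group of inputs its own share of the variance. We ask what remains of this property when a group has a small canonical correlation $\rho$ with the other inputs. We prove that no nonnegative variance decomposition preserves it approximately, uniformly in $p$. The best possible error bound of the form $L\rho$ has $L\sim\frac1\pi\log\log p$, whereas the Shapley effects have $L=\frac1{2\pi}\log p+O(1)$. We also show that the $\ell^1$ Lipschitz constant of the Shapley effects, under relative spectral perturbations of the covariance matrix, is $\frac1\pi\log p+O(1)$. The dimension disappears from this constant when one of the two matrices has blocks of bounded size or a bounded condition number. In these cases, any relative spectral rate for covariance estimation transfers to the Shapley effects of a known linear model.

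## 1 Introduction

A central task of sensitivity analysis is to divide the variance of an output $Y$ among dependent inputs $X_1,\dots,X_p$. Three properties are usually required of such a decomposition [13, 14, 24]: the shares are nonnegative, they sum to one, and a group of inputs that is independent of the others receives the variance that it produces. The third property is called *orthogonal compatibility*. For Gaussian linear models, all three hold for the Shapley effects [20, 21], for Genizi's measure [13] and for the squared CAR scores [24]. The Hoffman–Pratt index [22] has the last two, but can be negative.

Independent groups are also what makes the exact computation of Shapley effects feasible in high dimension [8]. Building on this, Broto, Bachoc, Clouvel and Martinez [7] estimate a block-diagonal covariance matrix from $n$ observations and insert it in the formula for the Shapley effects. The sum of the $p$ errors is of order $n^{-1/2}$, up to a logarithm. They assume blocks of bounded size, a separation condition, eigenvalues and coefficients bounded away from zero and infinity, and $p/n\to y\in(0,1)$.

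This result suggests a general principle: if the covariance matrix is changed slightly in the spectral sense, the variance shares change slightly, whatever the dimension. In particular, groups that are only nearly independent should receive nearly their own variance. Some principle of this kind is needed whenever weak correlations are discarded to obtain a block-diagonal model.

The stability results known to us do not settle this question. The Lipschitz bound of [9] is local and in fixed dimension. Karakulev and Singh [16] obtain sharp dimension-free bounds when a binary response is perturbed, but the input distribution is held fixed. The impossibility theorems of [6, 10] concern local attributions and the ranking of collinear features.

We prove that the principle is false for **every** nonnegative compatible decomposition. There are Gaussian linear models with many groups, each almost independent of its complement and each carrying almost all the variance, although every input belongs to almost none of the groups. We then determine the size of the obstruction. The smallest possible worst-case ratio between the error on a group and its canonical correlation with the other inputs is asymptotic to $\frac1\pi\log\log p$.

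For the Shapley effects this ratio is exponentially larger, namely $\frac1{2\pi}\log p+O(1)$. We also find their Lipschitz constant with respect to the covariance matrix, up to an additive constant. On the positive side, the principle holds for the Shapley effects under *either* of two assumptions of [7], bounded blocks or bounded condition number. The perturbed matrix needs no structure. This gives convergence rates for sparse, well-conditioned covariance matrices without blocks, with $p\gg n$ allowed when the coefficients are known.

Section 2 treats arbitrary decompositions, Section 3 treats the Shapley effects, and Section 4 concludes. The appendix contains the proofs.

## 2 Variance decompositions and nearly independent groups

### 2.1 Problem and notation

A *model* is a pair $(\beta,\Sigma)$, with $\beta\in\mathbb R^p\setminus\{0\}$ and $\Sigma$ symmetric positive definite. It describes $X\sim\mathcal N(\mu,\Sigma)$ and $Y=\beta_0+\beta^TX$. For a group $A\subset[1:p]$, with complement $-A$, let $Y_A=\beta_A^TX_A$ and

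$$
w_A=\frac{\operatorname{Var}(Y_A)}{\operatorname{Var}(Y_A)+\operatorname{Var}(Y_{-A})},\qquad 
\rho_A=\max_{a,b\neq0}\operatorname{corr}(a^TX_A,\,b^TX_{-A}).
$$

We set $\rho_A=0$ if $A$ or $-A$ is empty. Thus $w_A$ is the variance share of $A$ once its correlations with $-A$ are discarded, and $\rho_A$ is the largest canonical correlation that is discarded.

An *allocation* is any map $\varphi$ from models in dimension $p$ to probability vectors on $[1:p]$. No regularity is required. We write $\varphi(A)=\sum_{i\in A}\varphi_i(\beta,\Sigma)$. The allocation is *compatible* if $\varphi(A)=w_A$ whenever $\rho_A=0$. Its *leakage* $\operatorname{Leak}(\varphi)$ is the smallest $L$ such that

$$
|\varphi(A)-w_A|\le L\rho_A\qquad\text{for all models and all groups }A,
$$

and is infinite if there is no such $L$. The optimal leakage is $L_p^*=\inf_\varphi\operatorname{Leak}(\varphi)$.

If negative shares were allowed, the dimension would play no role. Indeed, the Hoffman–Pratt index $q_i=\beta_i(\Sigma\beta)_i/\beta^T\Sigma\beta$ sums to one and satisfies

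$$
|q(A)-w_A|\le\frac{\rho_A}{2(1-\rho_A)}.\tag{1}
$$

We compare covariance matrices in the relative spectral (Thompson) distance

$$
d(\Sigma,\Sigma')=\min\{t\ge0:\ e^{-t}\Sigma\preceq\Sigma'\preceq e^t\Sigma\}.
$$

Let $\operatorname{Lip}(\varphi)$ be the supremum of $\|\varphi(\beta,\Sigma)-\varphi(\beta,\Sigma')\|_1/d(\Sigma,\Sigma')$ over all $\beta\ne0$ and $\Sigma\neq\Sigma'$. For a compatible allocation,

$$
\operatorname{Leak}(\varphi)\le\tfrac12\operatorname{Lip}(\varphi)+2.\tag{2}
$$

Inequalities (1) and (2) are checked in the appendix. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.2 An impossibility result

**Proposition 1.** *For every $\varepsilon\in(0,1/4]$, there are a model with $p\le\exp\exp(C/\varepsilon)$ inputs and groups $A_1,\dots,A_N$ such that:*

1. *$\rho_{A_j}\le\tanh\varepsilon\le\varepsilon$ for all $j$;*
2. *$w_{A_j}\ge1-2\varepsilon$ for all $j$;*
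3. *each input belongs to at most $\varepsilon^2N$ of the groups.*

By the third property, any probability vector gives mass at most $\varepsilon^2$ to one of these groups. Yet a compatible allocation must give that group at least $1-2\varepsilon$ once its weak correlations with the other inputs are removed.

**Corollary 1.** *For the model of Proposition 1 and any compatible allocation $\varphi$, there is a block-diagonal matrix $\Sigma'$ with*

$$
d(\Sigma,\Sigma')\le\varepsilon\qquad\text{and}\qquad\|\varphi(\beta,\Sigma)-\varphi(\beta,\Sigma')\|_1\ge2-5\varepsilon.
$$

The $\ell^1$ distance between probability vectors never exceeds $2$. Hence no family of compatible allocations has a modulus of continuity that is uniform in the dimension. This also applies to indices defined for nonlinear models or non-Gaussian inputs, provided that they cover the Gaussian linear case.

### 2.3 The optimal leakage

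The next proposition is our main result.

**Proposition 2.** *For all sufficiently large $p$,*

$$
\frac1\pi\log\log p-C\log\log\log p\ \le\ L_p^*\ \le\ \frac1\pi\log\log p+C .
$$

By (2), every compatible allocation therefore has $\operatorname{Lip}(\varphi)\ge(\frac2\pi-o(1))\log\log p$.

For the lower bound, we index the inputs by part of a discrete cube and take the half-cubes as groups. Convex duality turns the existence of a suitable covariance matrix into a question of analytic continuation in a thin strip. This use of duality is in the spirit of Cole, Lewis and Wermer [11].

For the upper bound, we take a matrix square root, as for the CAR scores [24], after a suitable block standardization. A sampling argument, of the kind used for sparse strategies in games [1, 18], reduces the number of groups that this standardization has to respect.

### 2.4 Discussion

The choice of $w_A$ as a target is not important. The projection of $Y_{-A}$ on $X_A$ has variance at most $\rho_A^2\operatorname{Var}(Y_{-A})$. It follows that the closed Sobol index $\operatorname{Var}(\mathbb E(Y|X_A))/\operatorname{Var}(Y)$ differs from $w_A$ by at most $C\rho_A$. Using it instead changes every leakage by a bounded amount.

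Our counterexamples are very large, and $\log\log p$ is small in any application. Proposition 2 thus says both that a dimension-free guarantee is impossible and that an almost dimension-free one exists. An optimal allocation is obtained from a linear program with exponentially many constraints. We do not claim that it is efficiently computable, or that it is Lipschitz.

## 3 Application to the Shapley effects

### 3.1 The Shapley effects

Let $V(u)=\operatorname{Var}(Y|X_u)$, which is deterministic in a Gaussian linear model. Let $\sigma$ be a uniformly random order of the inputs, and $u_k=\{\sigma(1),\dots,\sigma(k)\}$. The Shapley effects [20, 21, 23] are

$$
\eta_i(\beta,\Sigma)=\frac1{V(\emptyset)}\,\mathbb E\sum_{k=1}^p\mathbf 1_{\sigma(k)=i}\,\bigl(V(u_{k-1})-V(u_k)\bigr).\tag{3}
$$

They form an allocation. It is compatible, because $V(u)=\operatorname{Var}(Y_A|X_{u\cap A})+\operatorname{Var}(Y_{-A}|X_{u\setminus A})$ when $\rho_A=0$.

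### 3.2 Stability for arbitrary covariance matrices

**Proposition 3.** *For all $p\ge2$,*

$$
\frac1\pi\log p-C\le\operatorname{Lip}(\eta)\le\frac1\pi\log p+6,
\qquad
\frac1{2\pi}\log p-C\le\operatorname{Leak}(\eta)\le\frac1{2\pi}\log p+5 .
$$

The logarithm comes from triangular truncation [2, 17], as it does in Kahan's inequality [15] and in the perturbation theory of the Cholesky factorization [19]. These results concern one fixed order. Proposition 3 shows that the logarithm survives the average over orders, with $\sqrt p$ in place of $p$.

For the upper bound, we show that the total effect of a group is an average over orders in which the group alternates with its complement only $O(\sqrt p)$ times in expectation. The construction is inspired by lifted Markov chains [12]. The lower bound uses two weakly correlated groups, each made of the values of a smooth Gaussian process at nearby points. The interleaving of two groups at scale $\sqrt p$ is also used in [16], for perturbations of a binary response.

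### 3.3 Dimension-free stability and estimation

**Condition 1.** *There are $m,\kappa\ge1$ and a positive definite matrix $\Gamma$, block-diagonal for a partition into groups of size at most $m$, such that $\Gamma\preceq\Sigma\preceq\kappa\Gamma$.*

A matrix with condition number $\kappa$ satisfies this condition with $m=1$. A block-diagonal matrix with blocks of size at most $m$ satisfies it with $\kappa=1$, whatever its eigenvalues. Write $\|b\|_\Sigma^2=b^T\Sigma b$.

**Proposition 4.** *If $\Sigma$ satisfies Condition 1, then for all $\beta\neq0$ and all models $(\beta',\Sigma')$,*

$$
\|\eta(\beta',\Sigma')-\eta(\beta,\Sigma)\|_1\le\bigl(2\log(m\kappa)+13\bigr)\,d(\Sigma,\Sigma')+2\,\frac{\|\beta'-\beta\|_\Sigma}{\|\beta\|_\Sigma}.
$$

In particular, suppose that an arbitrary covariance matrix is replaced by a block-diagonal one, at distance $\varepsilon$ and with blocks of size at most $m$. The total error on the Shapley effects is then at most $(2\log m+13)\varepsilon$, for any number of blocks. The example proving Proposition 3 shows that the order $\log m$ is necessary.

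For well-conditioned matrices, the distance $d$ is also necessary if all coefficient vectors are considered, apart from the overall scale of $\Sigma$.

**Proposition 5.** *Let $p\ge2$, and let $\lambda$ be the smallest eigenvalue of the correlation matrix of $\Sigma$. For every positive definite $\Sigma'$,*

$$
\sup_{\beta\ne0}\|\eta(\beta,\Sigma')-\eta(\beta,\Sigma)\|_1\ge c\,\lambda\,\min\Bigl(1,\ \inf_{t>0}d(\Sigma,t\Sigma')\Bigr).
$$

Proposition 4 applies to any covariance estimator. As an example, we use Theorem 1 of Bickel and Levina [5]. For $n$ i.i.d. Gaussian observations with bounded variances and at most $s$ nonzero covariances per row, it states the following. If $\log p/n\to0$, thresholding the empirical covariance matrix at a sufficiently large multiple of $\sqrt{\log p/n}$ gives an estimator $\widehat\Sigma$ with operator-norm error $O_P(s\sqrt{\log p/n})$.

**Corollary 2.** *Let $n,p\to\infty$. Assume that the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$, that each row has at most $s$ nonzero entries, and that $s^2\log p/n\to0$. Then $\widehat\Sigma$ is positive definite with probability tending to one, and*

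$$
\sup_{\beta\neq0}\|\eta(\beta,\widehat\Sigma)-\eta(\beta,\Sigma)\|_1=O_P\Bigl(s\sqrt{\log p/n}\Bigr).
$$

Although $\widehat\Sigma$ need not be block-diagonal, $\eta(\beta,\widehat\Sigma)$ can be approximated by sampling orders in (3), as in [4, 23]. Each order costs one Cholesky factorization. The contribution of input $i$ lies in $[0,1]$, so its variance is at most its mean. Hence $T$ orders give an expected $\ell^1$ error of at most $\sqrt{p/T}$.

## 4 Conclusion

For Gaussian linear models, a variance decomposition cannot be at once nonnegative, compatible with independent groups, and continuous in the covariance matrix uniformly in the dimension. The optimal leakage is asymptotic to $\frac1\pi\log\log p$, and that of the Shapley effects to $\frac1{2\pi}\log p$. Bounded blocks or a bounded condition number restore a dimension-free guarantee for the Shapley effects.

We leave two questions open. Can a leakage of order $\log\log p$ be reached in polynomial time? Does some compatible allocation have a Lipschitz constant of that order?

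## Appendix

### Notation and two lemmas

Let $\langle a,b\rangle=a^T\Sigma b$. For a group $A$, let $R_A$ be the diagonal matrix with entries $1$ on $A$ and $-1$ on $-A$. The map $\mathcal E_A(M)=(M+R_AMR_A)/2$ deletes the entries between $A$ and $-A$, and preserves the order $\preceq$. Put $\delta_A=\operatorname{artanh}\rho_A$. Note that

$$
2q(A)-1=\langle R_A\beta,\beta\rangle/\langle\beta,\beta\rangle .
$$

**Lemma 1.** *For $\delta\ge0$, the following are equivalent:*

- *(a) $\delta_A\le\delta$;*
- *(b) $(1-\tanh\delta)\,\mathcal E_A(\Sigma)\preceq\Sigma\preceq(1+\tanh\delta)\,\mathcal E_A(\Sigma)$;*
- *(c) $R_A\Sigma R_A\preceq e^{2\delta}\Sigma$.*

*Moreover, with norms and adjoints taken for $\langle\cdot,\cdot\rangle$, we have $\|R_A\|\le e^{\delta_A}$ and $\|R_A-R_A^*\|\le2\sinh\delta_A$.*

*Proof.* Both (a) and (b) say that $|2\operatorname{Cov}(U,U')|\le\tanh\delta\,(\operatorname{Var}U+\operatorname{Var}U')$ for all linear forms $U$ in $X_A$ and $U'$ in $X_{-A}$. Since $e^{2\delta}=(1+\tanh\delta)/(1-\tanh\delta)$, the two inequalities in (b) are (c) and its conjugate by $R_A$.

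By (c), $\|R_A\|\le e^{\delta_A}$. As $R_A^{-1}=R_A$, the polar decomposition $R_A=OP$ has $e^{-\delta_A}I\preceq P\preceq e^{\delta_A}I$. Finally, $R_A^*-R_A=R_A^*-R_A^{-1}=(P-P^{-1})O^*$. ∎

*Proof of (1) and (2).* We have $\operatorname{Var}Y=(1+r)(\operatorname{Var}Y_A+\operatorname{Var}Y_{-A})$ with $|r|\le\rho_A$. Hence $2q(A)-1=(2w_A-1)/(1+r)$, which gives (1).

By Lemma 1(b),

$$
\Sigma'=\sqrt{1-\rho_A^2}\;\mathcal E_A(\Sigma)\quad\text{satisfies}\quad d(\Sigma,\Sigma')\le\delta_A.\tag{4}
$$

At $(\beta,\Sigma')$, a compatible allocation gives mass $w_A$ to $A$. So $|\varphi(A)-w_A|\le M\delta_A$, where $M=\operatorname{Lip}(\varphi)/2$. If $\rho_A\le1/(M+2)$, then $M\delta_A\le M\rho_A(1+\rho_A^2)\le(M+2)\rho_A$. Otherwise $|\varphi(A)-w_A|\le1\le(M+2)\rho_A$. ∎

The next lemma is a form of the classical bound on triangular truncation [2, 17].

**Lemma 2.** *Let $\Pi_1,\dots,\Pi_J$ be orthogonal projections with sum $I$ on a Euclidean space, and let $K$ be an operator. If $h_1,\dots,h_J$ lie in an interval of length $L\ge1$, then*

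$$
\Bigl\|\sum_{j,l}\tanh\Bigl(\frac{h_j-h_l}2\Bigr)\Pi_jK\Pi_l\Bigr\|\le\Bigl(\frac2\pi\log L+1\Bigr)\|K\|.\tag{5}
$$

*Furthermore,*

$$
\Bigl\|\sum_{j,l}\bigl(1+\operatorname{sgn}(l-j)\bigr)\Pi_jK\Pi_l\Bigr\|\le\Bigl(\frac2\pi\log J+4\Bigr)\|K\|.\tag{6}
$$

*Proof.* After a shift, $H=\sum_j h_j\Pi_j$ has norm at most $L/2$. For $\xi\ge0$, the operator

$$
\sum_{j,l}\sin(\xi(h_j-h_l))\,\Pi_jK\Pi_l=\frac{e^{i\xi H}Ke^{-i\xi H}-e^{-i\xi H}Ke^{i\xi H}}{2i}
$$

has norm at most $\min(1,\xi L)\|K\|$. Now use the identity $\tanh(t/2)=2\int_0^\infty\sin(\xi t)/\sinh(\pi\xi)\,d\xi$. The ranges $[0,1/L]$, $[1/L,1]$ and $[1,\infty)$ contribute at most $\frac2\pi$, $\frac2\pi\log L$ and $\frac2\pi\log\coth\frac\pi2<0.1$, times $\|K\|$. This proves (5).

For (6), take $h_j=-j$ and $L=J$. Each diagonal $\sum_j\Pi_jK\Pi_{j+n}$ has norm at most $\|K\|$, and $\sum_{n\ne0}|\operatorname{sgn}n-\tanh(n/2)|<2$. ∎

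### Proof of Proposition 1 and Corollary 1

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/4$, let $-\frac\pi2+2\delta\le z_0\le0\le z_1\le\frac\pi2$, and let $N$ be an integer with*

$$
N\ge C_0\,\delta^{-5}\exp\Bigl(\frac{\pi(z_1-z_0)}{2\delta(1-\delta)}\Bigr).\tag{7}
$$

*For $x\in\{-1,1\}^N$, write $\bar x=N^{-1}\sum_jx_j$, and let $\Omega=\{x:\bar x\le\sin z_0\}$. There is a model with inputs indexed by $\Omega$ in which the groups $A_j=\{x\in\Omega:x_j=1\}$ satisfy*

$$
\delta_{A_j}\le\delta,\qquad 2q(A_j)-1\ge\sin z_1-\delta\qquad(j\in[1:N]).
$$

*Proof.* Let $\mathcal S=\{\sin z:|\operatorname{Im}z|\le\delta\}$, a compact subset of $\mathbb C$. For $s\in\mathcal S$, define a signed measure on the cube by

$$
\nu_s(x)=\operatorname{Re}\prod_{j=1}^N\frac{1+sx_j}2 .
$$

Let $\omega_k$ be the uniform distribution on the points with exactly $k$ coordinates equal to $1$. Let $\mathcal K$ be the convex hull of all the $\nu_s$ and $\omega_k$. It is compact, and its elements are exchangeable signed measures of total mass one. Put $a=\sin z_1-\delta/2$.

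**Step 1: it suffices to find $\nu\in\mathcal K$ that vanishes outside $\Omega$ and has $\sum_x\nu(x)\bar x\ge a$.**

Let $R_j=\operatorname{diag}((x_j)_x)$. We first show that each $\nu\in\mathcal K$ equals $\Gamma\mathbf 1$ for some real symmetric $\Gamma\succeq0$ such that $R_j\Gamma R_j\preceq e^{2\delta}\Gamma$ for all $j$. By convexity, it is enough to treat the $\omega_k$ and the $\nu_s$. For $\omega_k$, take $\Gamma=\operatorname{diag}(\omega_k)$.

Each $s\in\mathcal S$ can be written $s=(e^\delta\xi+e^{-\delta}\bar\xi)/2$ with $|\xi|\le1$. Choose a unit vector $y\in\mathbb C^2$ with $2\bar y_1y_2=\xi$, and let

$$
Q=\begin{pmatrix}0&e^\delta\\e^{-\delta}&0\end{pmatrix},\qquad R=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

Then $Q^2=I$, $\|Q\|=e^\delta$ and $y^*Qy=s$. Let $M$ have columns $(y+Qy)/2$ and $(y-Qy)/2$, so that $MR=QM$ and $M\mathbf 1=y$. The matrix $\gamma=M^*M$ satisfies

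$$
R\gamma R\preceq e^{2\delta}\gamma,\qquad\mathbf 1^T\gamma=\Bigl(\frac{1+s}2,\frac{1-s}2\Bigr).
$$

Hence $\Gamma=\operatorname{Re}(\gamma^{\otimes N})$ works for $\nu_s$.

Now let $\nu$ be as in the heading of this step. Take $Z\sim\mathcal N(0,\Gamma)$ with the corresponding $\Gamma$, and $Y=\sum_xZ_x$. Then $\operatorname{Cov}(Z_x,Y)=\nu(x)$, so $\operatorname{Var}Y=1$ and $Y$ is independent of $Z_{\Omega^c}$. For $x\in\Omega$, put $X_x=Z_x-\mathbb E(Z_x|Z_{\Omega^c})$. Then

$$
Y=\sum_{x\in\Omega}X_x,\qquad\operatorname{Cov}(X_x,Y)=\nu(x).
$$

The covariance matrix $\Sigma_0$ of $X$ satisfies $b^T\Sigma_0b=\min\{\tilde b^T\Gamma\tilde b:\tilde b_\Omega=b\}$. Since $R_j\tilde b$ extends $R_{A_j}b$, we obtain $R_{A_j}\Sigma_0R_{A_j}\preceq e^{2\delta}\Sigma_0$.

This inequality also holds for the positive definite matrix $\Sigma=\Sigma_0+tI$, $t>0$. So $\delta_{A_j}\le\delta$ by Lemma 1. With $\beta=\mathbf 1$, the vector $q$ tends to $\nu$ as $t\to0$. By exchangeability, $2\nu(A_j)-1=\sum_x\nu(x)\bar x\ge a$. A small $t$ therefore gives the required model.

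**Step 2: duality.**

Suppose that no such $\nu$ exists. By compactness, for a large enough $\Lambda$,

$$
\max_{\nu\in\mathcal K}\Bigl[\sum_x\nu(x)\bar x-\Lambda\sum_{x\notin\Omega}|\nu(x)|\Bigr]<a .
$$

By the minimax theorem, there is a real function $g$, vanishing on $\Omega$, such that $f(x)=a-\bar x-g(x)$ has $\sum_x\nu(x)f(x)>0$ for all $\nu\in\mathcal K$. Let $f_k>0$ be the mean of $f$ under $\omega_k$, and define

$$
b_k(s)=\binom Nk\Bigl(\frac{1+s}2\Bigr)^k\Bigl(\frac{1-s}2\Bigr)^{N-k},\qquad h(z)=\sum_{k=0}^Nf_k\,b_k(\sin z).
$$

Testing $f$ against the $\nu_s$ shows that $\operatorname{Re}h>0$ on the strip $|\operatorname{Im}z|\le\delta$.

Put $s_0=\sin z_0$ and $k_0=N(1+s_0)/2$. For $k\le k_0$ we have $f_k=a-(2k/N-1)$. In particular $h(-\pi/2)=f_0=a+1$, so $a\in(-1,1]$. Moreover,

$$
D(z):=h(z)-a+\sin z=\sum_{k>k_0}\Bigl(f_k-a+\frac{2k}N-1\Bigr)b_k(\sin z).\tag{8}
$$

We will prove that $|D(z_1)|\le\delta/2$. This gives $h(z_1)\le0$, a contradiction.

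**Step 3: a bound in the strip.**

If $\psi$ maps the right half-plane holomorphically into itself and $\psi(1)>0$, the Schwarz lemma gives

$$
|\psi(\zeta)|\le\psi(1)\frac{|\zeta+1|+|\zeta-1|}{|\zeta+1|-|\zeta-1|}\le\psi(1)\frac{1+|\zeta|^2}{\operatorname{Re}\zeta}.
$$

Apply this to $h$ in the variable $\zeta=\exp(\pi(z+\pi/2)/(2\delta))$. By periodicity, we may assume $|\operatorname{Re}z+\pi/2|\le\pi$. Let $\delta'=\delta(1-\delta)$. If $|\operatorname{Im}z|\le\delta'$, then $\cos\arg\zeta\ge\sin(\pi\delta/2)\ge\delta$, so $|h(z)|\le4\delta^{-1}e^{\pi^2/(2\delta)}$. Thus

$$
|D(z)|\le|h(z)|+3\le B:=e^{6/\delta}\qquad(|\operatorname{Im}z|\le\delta').\tag{9}
$$

**Step 4: a much smaller bound on a segment.**

Let $z\in[z_0-2\delta,z_0-\delta]$ and $s=\sin z$. Then $s_0-s\ge\delta\sin\delta\ge\delta^2/2$. The ratio $b_k(s)/b_k(s_0)$ decreases in $k$. At the real value $k=k_0$ it equals $e^{-N\,\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence of the Bernoulli law with parameter $(1+s_0)/2$ from the one with parameter $(1+s)/2$. By Pinsker's inequality, $\mathrm{KL}\ge(s_0-s)^2/2\ge\delta^4/8$. Since all the $f_k$ are positive, (8) and (9) give

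$$
|D(z)|\le e^{-N\delta^4/8}\sum_k(f_k+2)b_k(s_0)\le Be^{-N\delta^4/8}.\tag{10}
$$

**Step 5: propagation along the strip.**

The map $\zeta=\exp(\pi(z-z_0+\delta)/(2\delta'))$ sends the strip $|\operatorname{Im}z|<\delta'$ onto the right half-plane. The image of the segment of Step 4 contains $[1/4,1]$. Let

$$
U(\zeta)=\int_{1/4}^1\log\Bigl|\frac{\zeta+t}{\zeta-t}\Bigr|\,dt .
$$

This function is continuous and bounded on the closed half-plane, and harmonic off $[1/4,1]$. It vanishes on the imaginary axis and at infinity. By (9), (10) and the maximum principle for the subharmonic function $\log|D|$,

$$
\log|D(z)|\le\log B-\frac{N\delta^4}8\,\frac{U(\zeta)}{\sup U}.
$$

For real $\zeta>1$ we have $U(\zeta)\ge\int_{1/4}^1(2t/\zeta)\,dt\ge1/(2\zeta)$. The image of $z_1$ is real, larger than $1$, and at most $9\exp(\pi(z_1-z_0)/(2\delta'))$. So (7) gives $\log|D(z_1)|\le(6-cC_0)/\delta$. This is at most $\log(\delta/2)$ if $C_0$ is large enough. ∎

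*Proof of Proposition 1.* Apply Lemma 3 with $\delta=\varepsilon$, $z_0=-\pi/2+2\varepsilon$, $z_1=\pi/2$, and the smallest $N$ allowed by (7). Then $N\le e^{C/\varepsilon}$ and $p\le2^N$. Each input belongs to at most $N(1-\cos2\varepsilon)/2\le\varepsilon^2N$ groups. Finally, $q(A_j)\ge1-\varepsilon/2$, so $w_{A_j}\ge1-2\varepsilon$ by (1). ∎

*Proof of Corollary 1.* The average of the $\varphi(A_j)$ is at most $\varepsilon^2$. Choose $j$ with $\varphi(A_j)\le\varepsilon^2$, and define $\Sigma'$ by (4) with $A=A_j$. The $\ell^1$ distance is at least $2(1-2\varepsilon-\varepsilon^2)\ge2-5\varepsilon$. ∎

### Proof of Proposition 2

*Proof of the lower bound.* Let $N=\lfloor\log_2p\rfloor$, $\delta=(\log N)^{-2}$ and $z_0=0$. Define $z_1$ by equality in (7), so that

$$
z_1=\frac{2\delta}\pi\bigl(\log N-O(\log\log N)\bigr).
$$

For large $p$, Lemma 3 applies. Complete its model to dimension $p$ by adding independent inputs that have zero coefficients and belong to no $A_j$. This changes neither $\delta_{A_j}$ nor $q(A_j)$.

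Each input is in at most $N/2$ groups, so any allocation has $\varphi(A_j)\le1/2$ for some $j$. By (1),

$$
w_{A_j}-\varphi(A_j)\ge\tfrac12(\sin z_1-\delta)-\delta .
$$

Since $\rho_{A_j}\le\delta$ and $z_1^3/\delta\to0$, we obtain $\operatorname{Leak}(\varphi)\ge\frac1\pi\log N-O(\log\log N)$. ∎

For the upper bound, we first treat a family of groups with a moderate value of $\sum_j\delta_{A_j}^2$.

**Lemma 4.** *Fix a model and groups $A_1,\dots,A_N$, and write $\delta_j=\delta_{A_j}$. Let $L\ge\max(1,\log p+\frac12\sum_j\delta_j^2)$. There is a probability vector $\varphi$ such that*

$$
|\varphi(A_j)-q(A_j)|\le\Bigl(\frac1\pi\log L+\frac12\Bigr)\sinh\delta_j\qquad(j\in[1:N]).
$$

*Proof.* Write $R_j=R_{A_j}$ and $\mathcal E_j=\mathcal E_{A_j}$. Let $\Gamma_0=\Sigma$, $\Gamma_j=\mathcal E_j(\Gamma_{j-1})$, $\Gamma=\Gamma_N$ and $\mathcal E=\mathcal E_N\cdots\mathcal E_1$. The $R_j$ commute, so inequality (c) of Lemma 1 for $A_j$ passes from $\Sigma$ to $\Gamma_{j-1}$. By (b), there is a symmetric $F$ with $\|F\|\le\tanh\delta_j$ such that

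$$
\Gamma_{j-1}=\Gamma_j^{1/2}(I+F)\Gamma_j^{1/2},\qquad R_j\Gamma_{j-1}R_j=\Gamma_j^{1/2}(I-F)\Gamma_j^{1/2}.
$$

Averaging the inverses gives

$$
\mathcal E_j(\Gamma_{j-1}^{-1})=\Gamma_j^{-1/2}(I-F^2)^{-1}\Gamma_j^{-1/2}\preceq\cosh^2(\delta_j)\,\Gamma_j^{-1}\preceq e^{\delta_j^2}\,\Gamma_j^{-1}.
$$

By induction, $\mathcal E(\Sigma^{-1})\preceq e^{\sum_j\delta_j^2}\,\Gamma^{-1}$.

The matrix $\Gamma$ commutes with every $R_j$. Therefore $\Theta=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ satisfies

$$
\operatorname{Tr}\Theta=\operatorname{Tr}\bigl(\Gamma^{-1}\mathcal E(\Sigma)\bigr)=p,\qquad
\operatorname{Tr}\Theta^{-1}=\operatorname{Tr}\bigl(\Gamma\,\mathcal E(\Sigma^{-1})\bigr)\le p\,e^{\sum_j\delta_j^2}.
$$

So the eigenvalues $h_k$ of $H=\frac12\log\Theta$ lie in an interval of length $L$.

The map $T=\Theta^{1/2}\Gamma^{1/2}$ is an isometry from $(\mathbb R^p,\langle\cdot,\cdot\rangle)$ to the standard Euclidean space, and $TR_jT^{-1}=e^HR_je^{-H}$. Let $y=T\beta/\|\beta\|_\Sigma$ and $\varphi_i=y_i^2$. Then

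$$
2\varphi(A_j)-1=y^TR_jy,\qquad 2q(A_j)-1=y^Te^HR_je^{-H}y .
$$

Let $S$ and $K$ be the symmetric and antisymmetric parts of $e^HR_je^{-H}$. By Lemma 1, $\|K\|\le\sinh\delta_j$. In an orthonormal eigenbasis of $H$, we have $K_{kl}=\sinh(h_k-h_l)(R_j)_{kl}$ and

$$
(S-R_j)_{kl}=\bigl(\cosh(h_k-h_l)-1\bigr)(R_j)_{kl}=\tanh\Bigl(\frac{h_k-h_l}2\Bigr)K_{kl}.
$$

Since $2(q(A_j)-\varphi(A_j))=y^T(S-R_j)y$, the result follows from (5). ∎

*Proof of the upper bound.* Fix a model with $p\ge3$. Let $t=\log p$, let $\mathcal A=\{A:\sinh\delta_A\le1\}$, and put

$$
M=8+\Bigl(1+\frac2{\sqrt t}\Bigr)\Bigl(\frac1\pi\log(3t)+\frac12\Bigr)\le\frac1\pi\log\log p+C .
$$

Fix $\varepsilon\in(0,1]$ and let $\tau_A=\max(\sinh\delta_A,\varepsilon)$. We claim that some probability vector satisfies $q(A)-\varphi(A)\le M\tau_A$ for all $A\in\mathcal A$. By the minimax theorem, it suffices to show the following. For all weights $c_A\ge0$ with $\sum_{A\in\mathcal A}c_A\tau_A=1$, some probability vector satisfies

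$$
\sum_Ac_A\bigl(q(A)-\varphi(A)\bigr)\le M.\tag{11}
$$

Keep each $A\in\mathcal A$ independently with probability $r_A=\min(1,tc_A/\tau_A)$. Let $c'_A=c_A/r_A$ if $A$ is kept, and $c'_A=0$ otherwise. The variables $c_A-c_A'$ are independent and centred. They vanish unless $0<r_A<1$, in which case $c_A/r_A=\tau_A/t$. Hence

$$
|c_A-c'_A|\le\frac1t,\qquad\sum_A\operatorname{Var}(c_A')\le\sum_A\frac{c_A\tau_A}t=\frac1t.
$$

Consider the following three events.

- For all $i\in[1:p]$, $\sum_A(c_A-c'_A)(q(A)-\mathbf 1_{i\in A})\le8$. We have $|q(A)-\mathbf 1_{i\in A}|\le2$, because $|2q(A)-1|\le e^{\delta_A}\le1+\sqrt2$. By Bernstein's inequality, this event fails with probability at most $p\exp(-64t/(8+32/3))\le p^{-2}$.
- $\sum_{A\text{ kept}}\delta_A^2\le4t$. The expectation of the sum is at most $\sum_Ar_A\tau_A^2\le t$, so this fails with probability at most $1/4$.
- $\sum_Ac'_A\tau_A\le1+2/\sqrt t$. By Chebyshev's inequality, this fails with probability at most $1/4$.

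Choose an outcome for which all three hold, and apply Lemma 4 to the kept groups with $L=3t$. Averaging the first inequality with the resulting weights $\varphi_i$ gives

$$
\sum_Ac_A\bigl(q(A)-\varphi(A)\bigr)\le8+\sum_Ac'_A\bigl(q(A)-\varphi(A)\bigr)\le M .
$$

This proves (11), and hence the claim.

The family $\mathcal A$ is closed under complements. Letting $\varepsilon\to0$ and using compactness, we obtain a probability vector with $|q(A)-\varphi(A)|\le M\sinh\delta_A$ for all $A\in\mathcal A$. If $\rho_A\le1/M$, then $\sinh\delta_A\le\rho_A(1+\rho_A^2)\le1$, and (1) gives $|\varphi(A)-w_A|\le(M+2)\rho_A$. If $\rho_A>1/M$, this inequality is trivial. Choosing such a vector for each model yields $L_p^*\le M+2$. ∎

### Notation for Section 3

From now on, norms and orthogonality refer to $\langle\cdot,\cdot\rangle$. Let $P_u$ be the orthogonal projection onto the vectors supported in $u$, and let $r_u=\beta-P_u\beta$. Then $V(u)=\|r_u\|^2$.

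For $\|\beta\|=1$, a self-adjoint operator $W$ with $\|W\|\le1$, and signs $s\in\{-1,1\}^p$, put $F(u)=\langle r_u,Wr_u\rangle$ and consider

$$
\mathbb E\sum_{k=1}^ps_{\sigma(k)}\bigl(F(u_{k-1})-F(u_k)\bigr).\tag{12}
$$

Let $\mathcal D(\Sigma)$ be the supremum of (12) over $\beta$, $W$ and $s$.

**Lemma 5.** *Let $\Sigma_t=\Sigma^{1/2}(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^t\,\Sigma^{1/2}$ for $t\in[0,1]$. Then*

$$
\|\eta(\beta,\Sigma)-\eta(\beta,\Sigma')\|_1\le\Bigl(1+\sup_t\mathcal D(\Sigma_t)\Bigr)\,d(\Sigma,\Sigma').
$$

*Proof.* Fix $t$, use the inner product of $\Sigma_t$, and normalize $\beta$ so that $\|\beta\|=1$. The operator $W=\Sigma_t^{-1}\dot\Sigma_t$ is self-adjoint and similar to $\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$. Its norm is therefore $d(\Sigma,\Sigma')$.

The quantity $V(u)$ is the minimum of $(\beta-b)^T\Sigma_t(\beta-b)$ over $b$ supported in $u$. Its derivative in $t$ is thus $\langle r_u,Wr_u\rangle$. By (3), $\sum_is_i\dot\eta_i$ equals (12), for this $W$, minus $\langle\beta,W\beta\rangle\sum_is_i\eta_i$. Take the supremum over $s$ and integrate in $t$. ∎

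### Proof of Proposition 3

Given a group $A$, a *run* of an order is a maximal sequence of consecutive inputs that are all in $A$ or all in $-A$.

**Lemma 6.** *Let $p\ge2$ and $A\subset[1:p]$. There is a random order such that, for every $k$, the pair $(u_{k-1},\sigma(k))$ has the same law as under the uniform order, and the expected number of runs is at most $3\sqrt p$.*

*Proof.* Draw $\sigma(1)$ uniformly. After $k<p$ steps, let

$$
n_k=|u_k\cap A|,\qquad\alpha_k=\frac{n_k}k,\qquad\alpha_k'=\frac{|A|-n_k}{p-k}.
$$

Take a coupling of two Bernoulli variables, with parameters $\alpha_k$ and $\alpha'_k$, that differ with probability $|\alpha_k-\alpha_k'|$. Draw $\mathbf 1_{\sigma(k+1)\in A}$ from the law of the second, given that the first equals $\mathbf 1_{\sigma(k)\in A}$. Then draw $\sigma(k+1)$ uniformly among the unused inputs on the selected side.

Suppose that $(u_{k-1},\sigma(k))$ has the correct law. Given $u_k$, the input $\sigma(k)$ is uniform in $u_k$, so it lies in $A$ with probability $\alpha_k$. Hence $\sigma(k+1)$ lies in $A$ with probability $\alpha'_k$, and is uniform outside $u_k$. This proves the first assertion by induction.

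The variable $n_k$ is hypergeometric, with variance at most $k(p-k)/(4(p-1))$. Also $\alpha_k-\alpha'_k=p(n_k-\mathbb En_k)/(k(p-k))$. The expected number of runs is therefore

$$
1+\sum_{k=1}^{p-1}\mathbb E|\alpha_k-\alpha_k'|\le1+\frac p{2\sqrt{p-1}}\sum_{k=1}^{p-1}\frac1{\sqrt{k(p-k)}}\le1+\frac{\pi p}{2\sqrt{p-1}}\le3\sqrt p.\qquad∎
$$

*Proof of the upper bounds.* The value of (12) is unchanged if we use the order of Lemma 6 for $A=\{i:s_i=1\}$. Let $J$ be the number of runs, $v_j$ the union of the first $j$ runs, and $\epsilon_j$ the sign on run $j$. Put $\Pi_j=P_{v_j}-P_{v_{j-1}}$ and $e_j=\Pi_j\beta$, so that $r_{v_j}=\sum_{l>j}e_l$. The sum in (12) telescopes within each run and equals

$$
\sum_{j,l}\bigl(1+\operatorname{sgn}(l-j)\bigr)\langle\epsilon_je_j,We_l\rangle .
$$

The vectors $\sum_j\epsilon_je_j$ and $\sum_le_l$ have norm one. By (6), this expression is at most $\frac2\pi\log J+4$. Jensen's inequality gives

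$$
\mathcal D(\Sigma)\le\frac2\pi\log(3\sqrt p)+4\le\frac1\pi\log p+5 .
$$

Lemma 5 and (2) give the two upper bounds. ∎

*Proof of the lower bounds.* By (2), it suffices to bound the leakage from below. An independent input with coefficient zero does not change the other Shapley effects, so we may assume $p=2m$.

Let $K$ be the $m\times m$ matrix with $K_{kl}=1/(\pi(l-k))$ for $k\neq l$, and zero diagonal. By Hilbert's inequality, its Euclidean operator norm is at most $1$. For $0\le\varepsilon<1$, let $Z,Z'\in\mathbb R^m$ be jointly Gaussian, each standard, with cross-covariance matrix $\varepsilon K$. For $\theta>0$ and $i\in[1:m]$, set

$$
X_i=\sum_{k=1}^m(\theta i)^{k-1}Z_k,\qquad X_{m+i}=\sum_{k=1}^m(\theta i)^{k-1}Z'_k,\qquad Y=\frac1{\sqrt{2m}}\sum_{k=1}^m(Z_k+Z'_k).
$$

The Vandermonde matrix is invertible, so this defines a model. For $A=[1:m]$ we have $\rho_A\le\varepsilon$ and $w_A=1/2$. Since $K$ is antisymmetric, $\operatorname{Var}Y=1$.

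Let $\theta\to0$, which is a flat limit in the sense of [3]. For any $n$ inputs of $A$, the divided differences of orders $0,\dots,n-1$ span the same space as these inputs, and converge to $Z_1,\dots,Z_n$. The same holds in $-A$. So, if $u$ contains $n$ inputs of $A$ and $n'$ inputs of $-A$, then

$$
V(u)\longrightarrow v_\varepsilon(n,n')=\operatorname{Var}(Y\mid Z_1,\dots,Z_n,Z_1',\dots,Z'_{n'}).
$$

Thus $\eta(A)$ converges to a smooth function $g(\varepsilon)$ with $g(0)=1/2$, and $\operatorname{Leak}(\eta)\ge g'(0)$.

As in Lemma 5, the derivative of $v_\varepsilon(n,n')$ at $\varepsilon=0$ is $m^{-1}\sum_{k>n,\,l>n'}K_{kl}$. In a uniform order, let $T_k$ be the position of the $k$-th input to arrive from $A$, and $T'_l$ that of the $l$-th input to arrive from $-A$. By (3), the antisymmetry of $K$ and the symmetry between the groups,

$$
g'(0)=\frac1m\sum_{k,l}K_{kl}\,\mathbb P(T_l'>T_k)=\frac1{\pi m}\sum_{k<l}\frac{1-2\,\mathbb P(T'_l<T_k)}{l-k}.
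$$

For $k<l$, we have $\mathbb P(T'_l<T_k)\le\mathbb P(T'_k<T_k)=1/2$, so every term is nonnegative. The event $T_l'<T_k$ means that at least $l$ of the first $k+l-1$ inputs belong to $-A$. This count has mean $(k+l-1)/2$ and variance at most $m/2$. By Chebyshev's inequality, the event has probability at most $2m/(l-k)^2$. Keeping the terms with $n=l-k\ge\sqrt m$, we obtain

$$
g'(0)\ge\frac1\pi\sum_{\sqrt m\le n<m}\frac1n\Bigl(1-\frac nm\Bigr)\Bigl(1-\frac{4m}{n^2}\Bigr)\ge\frac1{2\pi}\log m-C.\qquad∎
$$

### Proof of Proposition 4 and Corollary 2

**Lemma 7.** *Under Condition 1, $\mathcal D(\Sigma)\le\frac4\pi\log(m\kappa)+11$.*

*Proof.* Let $M=m\kappa$. Generate the uniform order from independent standard exponential arrival times $\tau_i$. Put $u(t)=\{i:\tau_i<t\}$ and $r(t)=r_{u(t)}$. For $i\notin u(t)$, let $z_i(t)$ be the normalized image of the $i$-th basis vector under $I-P_{u(t)}$. We first show that, for every vector $v$,

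$$
\sum_{i\notin u(t)}\langle z_i(t),v\rangle^2\le M\|v\|^2,\qquad\mathbb E\|r(t)\|^2\le Me^{-t}.\tag{13}
$$

Let $\Sigma_{|u}$ and $\Gamma_{|u}$ denote the conditional covariance matrices given the coordinates in $u$. They satisfy $\Gamma_{|u}\preceq\Sigma_{|u}\preceq\kappa\Gamma_{|u}$, and $\Gamma_{|u}$ has blocks of size at most $m$. Hence

$$
\Sigma_{|u}\preceq\kappa m\operatorname{diag}(\Gamma_{|u})\preceq M\operatorname{diag}(\Sigma_{|u}).
$$

The Gram matrix of the $z_i(t)$ is the correlation matrix of $\Sigma_{|u(t)}$, which proves the first bound. For the second, let $b$ be the restriction of $\beta$ to the blocks not contained in $u(t)$. Then $\|r(t)\|^2\le\|b\|^2\le\kappa\,b^T\Gamma b$. Each block is incomplete with probability at most $me^{-t}$, and $\beta^T\Gamma\beta\le1$. This proves (13).

Let $\Delta_i=r(\tau_i)-r_{u(\tau_i)\cup\{i\}}$. These vectors are orthogonal, $\sum_i\|\Delta_i\|^2=1$, and $\Delta_i$ is a multiple of $z_i(\tau_i)$. Put $t_j=j/M$ and $I_j=[t_{j-1},t_j)$, and define

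$$
e_j=\sum_{\tau_i\in I_j}\Delta_i,\qquad e'_j=\sum_{\tau_i\in I_j}s_i\Delta_i,\qquad v(t)=r(t_{j-1})-r(t)\quad(t\in I_j).
$$

Note that $\|v(t)\|\le\|e_j\|=\|e_j'\|\le\|r(t_{j-1})\|$ for $t\in I_j$. The sum in (12) equals

$$
2\sum_{j\ge1}\langle e_j',Wr(t_{j-1})\rangle-2\sum_is_i\langle\Delta_i,Wv(\tau_i)\rangle-\sum_is_i\langle\Delta_i,W\Delta_i\rangle.\tag{14}
$$

The last sum is at most $1$ in absolute value. For the second, each absent input arrives at rate one, so (13) gives

$$
\mathbb E\sum_i\langle z_i(\tau_i),Wv(\tau_i)\rangle^2=\int_0^\infty\mathbb E\sum_{i\notin u(t)}\langle z_i(t),Wv(t)\rangle^2dt\le M\int_0^\infty\mathbb E\|v(t)\|^2dt\le\sum_j\mathbb E\|e_j\|^2=1 .
$$

By the Cauchy–Schwarz inequality, the second term of (14) has expectation at most $2$.

We split the first term at $J=\lceil M^2\rceil$. For $j\le J$, use the projections $P_{u(t_j)}-P_{u(t_{j-1})}$, completed by $I-P_{u(t_J)}$. Since $2\cdot\mathbf 1_{l\ge j}=1+\operatorname{sgn}(l-j)+\mathbf 1_{l=j}$, inequality (6) bounds this part by

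$$
\frac2\pi\log(J+1)+5\le\frac4\pi\log M+5.7 .
$$

By (13), the part with $j>J$ has expectation at most

$$
2\sum_{j\ge J}Me^{-j/M}\le4M^2e^{-M}\le2.2 .
$$

Adding the four bounds proves the lemma. ∎

*Proof of Proposition 4.* We first change $\Sigma$ to $\Sigma'$, keeping the coefficients $\beta'$. Let $d=d(\Sigma,\Sigma')$. If $d>1/6$, then $13d>2$ and there is nothing to prove. Otherwise, each $\Sigma_t$ of Lemma 5 satisfies Condition 1 with $e^{-d}\Gamma$ and $e^{2d}\kappa$. By Lemmas 5 and 7,

$$
\|\eta(\beta',\Sigma')-\eta(\beta',\Sigma)\|_1\le\Bigl(\frac4\pi\log(m\kappa)+\frac{8d}\pi+12\Bigr)d\le\bigl(2\log(m\kappa)+13\bigr)d .
$$

We now change the coefficients. For a fixed order, the normalized contributions in (3) are the squared coordinates of $\beta/\|\beta\|$ in the Gram–Schmidt basis of that order. For unit vectors $a,b$ making an angle $\vartheta$, their coordinates satisfy

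$$
\sum_i|a_i^2-b_i^2|\le\|a-b\|\,\|a+b\|=2\sin\vartheta .
$$

The angle between $\beta$ and $\beta'$ has $\sin\vartheta\le\|\beta'-\beta\|/\|\beta\|$. Averaging over orders concludes the proof. ∎

*Proof of Corollary 2.* If the operator norm of $\widehat\Sigma-\Sigma$ is $x\,\lambda_{\min}(\Sigma)$ with $x\le1/2$, then $\widehat\Sigma$ is positive definite and $d(\Sigma,\widehat\Sigma)\le2x$. Apply the theorem of Bickel and Levina, and Proposition 4 with $m=1$. ∎

### Proof of Proposition 5

By (3), $\eta_1-\eta_2=Q(\beta)/\beta^T\Sigma\beta$ for a quadratic form $Q$. Let $Q'$ be the corresponding form for $\Sigma'$. Subtracting the formulas for $\eta_1$ and $\eta_2$ gives

$$
Q(\beta)=\sum_{u\subset[3:p]}\frac{|u|!\,(p-2-|u|)!}{(p-1)!}\bigl(V(u\cup\{2\})-V(u\cup\{1\})\bigr),
$$

where the weights sum to one. Taking $Y=X_1$ gives $\eta_1-\eta_2\ge\lambda$, and taking $Y=X_2$ gives $\eta_1-\eta_2\le-\lambda$. So $Q$ takes values at least $2\lambda$ apart at two points of the unit sphere of $\langle\cdot,\cdot\rangle$.

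Rescaling $\Sigma'$ does not change its Shapley effects. We may thus assume that $G(\beta)=\beta^T\Sigma'\beta$ has maximum $1$ on this sphere. Its minimum is then $e^{-2d_0}$, where $d_0=\inf_{t>0}d(\Sigma,t\Sigma')$. Restrict all the forms to a subspace, of dimension between $2$ and $4$, that contains the two points above and a maximizer and a minimizer of $G$. On its unit sphere,

$$
|QG-Q'|\le|Q-Q'/G|\le\sup_{\beta\neq0}\|\eta(\beta,\Sigma)-\eta(\beta,\Sigma')\|_1 .
$$

Let $\Psi(Q,G)$ be the uniform distance, on this sphere, from $QG$ to the space of quadratic forms. It is continuous, absolutely homogeneous in each argument, and unchanged when a multiple of $\|\cdot\|^2$ is added to $Q$ or to $G$.

If $\Psi(Q,G)=0$, then $\|\cdot\|^2$ divides the polynomial $QG$. In dimension at least two, $\|\cdot\|^2$ is irreducible over $\mathbb R$, so $Q$ or $G$ is then constant on the sphere. Write $\operatorname{osc}$ for the maximum minus the minimum on the sphere. By compactness, in each of the three possible dimensions,

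$$
\Psi(Q,G)\ge c\,\operatorname{osc}(Q)\operatorname{osc}(G)\ge2c\lambda\bigl(1-e^{-2d_0}\bigr)\ge c\lambda\min(1,d_0).\qquad∎
$$
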